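# An oracle lower bound for nonconvex quadratic optimization over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential-reduction algorithm of Faybusovich and Lu finds an $\epsilon$-KKT point or an $\epsilon$-minimizer of a quadratic function on a bounded affine section of a symmetric cone of rank $r$ by solving $O(r^3\epsilon^{-1}\ln\frac1\epsilon)$ ball-constrained subproblems. We consider all deterministic methods that learn the affine subspace only from exact solutions of such subproblems and of Newton systems. On certain products of second-order cones, of rank polylogarithmic and dimension quasi-polynomial in $1/\epsilon$, every such method needs $\epsilon^{-1}/\mathrm{polylog}\frac1\epsilon$ rounds in the worst case, even if it solves $1/\epsilon$ subproblems per round.

**Key words.** Jordan algebras, second-order cone, nonconvex optimization, oracle complexity.

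## 1 Introduction

Y. Ye [Ye] showed that potential reduction approximates a KKT point of a nonconvex quadratic program in a number of iterations nearly linear in $1/\epsilon$. See also [HLY]. Faybusovich and Lu [FL] carried this over to symmetric cones, with a bound that is polynomial in the rank of the Jordan algebra and independent of its dimension. We ask whether a better method, using the same subproblems, could achieve $\mathrm{poly}(r)\,\epsilon^{-p}$ with $p<1$. For deterministic methods the answer is no (Theorem 2.1). The method may jump to arbitrary points, need not decrease any function, and may compute without limit on the exact solutions of its earlier subproblems.

This phenomenon appears only in the Jordan-algebraic setting. For the orthant or the semidefinite cone the dimension is at most $r^2$, so $r^2$ subproblems reveal the whole instance. The reader should therefore think of a product of a few second-order cones, each of rank two and of large dimension.

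Several lower bounds are known for neighboring problems. For general smooth functions given by their values and derivatives, see [V, CDHS, BM]; gradient descent was recently proved optimal already in dimension seven [ZLS]. These bounds concern nonquadratic functions and local oracles, whereas one Newton step depends on all the data of the problem. For quadratics, [CD] treats Krylov methods on a single ball, a problem solved by one query in our model. Computing an exact KKT point of a box-constrained quadratic program is CLS-complete [FGHS], but this does not determine the exponent of $1/\epsilon$. We know of no earlier lower bound polynomial in $1/\epsilon$ for the present class of methods at polylogarithmic rank.

The proof has three parts. Section 3 constructs a multilinear function whose stationary points reveal the last of a long sequence of hidden keys. Section 4 represents this function, approximately, by a quadratic program of small rank that depends on a probability measure. Section 5 shows that a subproblem determines only a few moments of that measure, and that the keys can be inserted without changing these moments.

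Some of the ideas have well-known ancestors. Resisting oracles with hidden isometries go back to [NY], and hidden paths are used in [V, HY]. Our recursion resembles Bennett's pebbling strategy [B]. The conic representation was suggested by span programs [R]. Lemma 5.1 is in the spirit of the arguments in [U, CLRS], by which limited information constrains only a few coordinates. No result of these papers is needed in the proofs.

## 2 Symmetric cones and subproblems

We use the notation of [FK, FL]. Let $V$ be a Euclidean Jordan algebra of rank $r$, with open symmetric cone $\Omega$ and quadratic representation $P$. For $x\in\Omega$ put $\|d\|_x^2=\langle d,P(x)^{-1}d\rangle$. This is the second derivative of $-\ln\det$ at $x$ in the direction $d$.

Our algebras are direct sums of spin factors $\mathbb R\oplus H$, where $H$ is a Euclidean space. A point has blocks $x_b=(x_b^0,\bar x_b)$, each with a *scalar part* and a *vector part*. The rank is twice the number of blocks, and $\overline\Omega$ is given by $|\bar x_b|\le x_b^0$. Since $\det x_b=(x_b^0)^2-|\bar x_b|^2$, we have

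$$\|d\|_x^2=\sum_b\left(\frac{4(x_b^0d_b^0-\bar x_b\cdot\bar d_b)^2}{(\det x_b)^2}+\frac{2\big(|\bar d_b|^2-(d_b^0)^2\big)}{\det x_b}\right).\tag{2.1}$$

The problem studied in [FL] is

$$(P)\qquad \min\ q(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle\quad\text{subject to}\quad x\in a+X,\quad x\in\overline\Omega .$$

Here $X$ is a subspace on which the symmetric operator $Q$ is not positive semidefinite. The feasible set is bounded and meets $\Omega$, and we take $a$ to be its analytic center.

Let $\Delta$ be the difference between the largest and smallest feasible values of $q$. A feasible $x$ is an *$\epsilon$-KKT point* if there is $s\in\overline\Omega$ with $Qx+c-s\in X^\perp$ and $\langle x,s\rangle\le\epsilon\Delta$. We call a feasible $x$ an *$\epsilon$-solution* if it is an $\epsilon$-KKT point or if $q(x)$ is within $\epsilon\Delta$ of the minimum.

**Lemma 2.1.** *If $x$ is an $\epsilon$-solution and $x'$ is feasible, then*

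$$q(x')-q(x)\ge-\epsilon\Delta+\min\{0,\tfrac12\langle x'-x,Q(x'-x)\rangle\}.$$

*Proof.* At an $\epsilon$-KKT point, $\langle Qx+c,x'-x\rangle=\langle s,x'\rangle-\langle s,x\rangle\ge-\epsilon\Delta$. The other case is immediate. □

A *method* is given $V,Q,c,a$ and $\epsilon$. It learns about $X$ through two kinds of queries, in which it chooses $x\in\Omega$ (not necessarily feasible), $g\in V$, $\sigma\in\mathbb R$, $\mu\ge0$ and $\alpha>0$.

* **(O1)** Return a global minimizer of $\langle g,d\rangle+\frac\sigma2\langle d,Qd\rangle+\frac\mu2\|d\|_x^2$ subject to $d\in X$, $\|d\|_x\le\alpha$.
* **(O2)** Return $d\in X$ with $g+\sigma Qd+P(x)^{-1}d\in X^\perp$, or report that there is none.

Replies are exact. If several replies are correct, any of them may be given. Query (O2) includes Newton steps and orthogonal projection onto $X$. A *round* consists of at most $1/\epsilon$ simultaneous queries. The queries and the final output are arbitrary deterministic functions of the replies in earlier rounds.

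Algorithm 4.1 of [FL] is such a method. One query (O1) gives its lower bound on $q$. Each iteration is one more query (O1), with $\sigma=1$, $\mu=0$, $\alpha=\frac14$, and the multiplier in its stopping test equals $-(\langle g,d\rangle+\langle d,Qd\rangle)/\alpha^2$. By [FL, Theorems 4.1 and 4.2], it returns an $\epsilon$-solution after $O(r^3\epsilon^{-1}\ln\frac1\epsilon)$ queries.

**Theorem 2.1.** *For every sufficiently small $\epsilon>0$ there are a direct sum $V$ of spin factors, with*

$$r\le\ln^{40}\tfrac1\epsilon,\qquad \dim V\le\exp\big(O(\ln^2\tfrac1\epsilon)\big),$$

*and data $Q,c,a$ with the following property. For every deterministic method using at most*

$$\frac{1}{\epsilon\,\ln^{80}(1/\epsilon)}$$

*rounds of queries (O1) and (O2), there are a problem $(P)$ with these data and correct replies for which the output is not an $\epsilon$-solution.*

**Corollary 2.1.** *Let $p<1$. No deterministic method of this kind finds an $\epsilon$-solution of every problem $(P)$ in $\mathrm{poly}(r)\,\epsilon^{-p}$ rounds, or even in $O(\exp(r^{1/41})\,\epsilon^{-p})$ rounds.*

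Indeed, for the algebras of the theorem both factors depending on $r$ are $\epsilon^{-o(1)}$. On these algebras the algorithm of [FL] is optimal up to a power of $\ln\frac1\epsilon$.

The following parameters are used throughout the proof:

$$\ell=20L,\qquad m=(2\ell+1)L+\ell,\qquad T=3\cdot2^L-2,$$

$$\theta=\frac1{6L},\qquad \delta=m^{-3},\qquad \omega=m^{-19},\qquad W_k=\Big(\frac2{1-3\theta}\Big)^k .$$

Here $L$ is the largest integer for which $\epsilon\le2^{-L}m^{-39}$. Thus

$$2^L\le1/\epsilon\le2^L\cdot O(L^{78}).\tag{2.2}$$

All estimates are asserted for sufficiently large $L$. Note that $2W_{k-1}\le W_k\le4W_{k-1}$, that $\sum_{k\le j}W_k\le2W_j$, and that $W_L\le2^{L+1}$.

## 3 Stationary points of a multilinear function

We divide the coordinates of $y\in[0,1]^m$ into *levels*. For $1\le k\le L$, level $k$ consists of a coordinate $z_k$ and two groups $B_k,C_k$ of $\ell$ coordinates each. Level $0$ consists of one such group $C_0$.

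A *literal* is a function $y_i$ or $1-y_i$. The derivative *along* it is $\partial/\partial y_i$ or $-\partial/\partial y_i$, respectively. A *monomial* is a product of literals in distinct coordinates. A *key* $\pi\in\{0,1\}^\ell$ selects one literal for each coordinate of a group $B$. We write $R(B,\pi)$ for the product of the selected literals and $A(B,\pi)$ for their average.

A *node* is a binary word $\nu$ of length $|\nu|\le L$, and its level is $L-|\nu|$. Give each node a key $\gamma_\nu$, and each node of positive level a second key $\beta_\nu$. For the empty word put $\chi_\emptyset=1$ and $A_\emptyset=0$. For $\nu$ of level $k\ge1$ put

$$\chi_{\nu0}=\chi_\nu(1-z_k),\qquad \chi_{\nu1}=\chi_\nu z_kR(B_k,\beta_\nu),$$

$$A_{\nu0}=A(B_k,\beta_\nu),\qquad A_{\nu1}=A(C_k,\gamma_\nu),$$

and define

$$f_\nu=\theta(1-z_k)+(\theta+z_k)R(B_k,\beta_\nu)+\theta R(C_k,\gamma_\nu)A_\nu,$$

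$$\Phi_\nu=W_kf_\nu+(1-z_k)\Phi_{\nu0}+z_kR(B_k,\beta_\nu)\Phi_{\nu1}.$$

For $\nu$ of level $0$ let

$$\Phi_\nu=f_\nu=\theta A(C_0,\gamma_\nu)+\theta R(C_0,\gamma_\nu)A_\nu .$$

The function to be maximized is $\Phi=\Phi_\emptyset$. Informally, finishing the subtree $\nu0$ discloses $\beta_\nu$. This allows $z_k$ to switch from $0$ to $1$, and finishing the subtree $\nu1$ then discloses $\gamma_\nu$.

Let $G_k=\sum_{\nu\text{ of level }k}\chi_\nu f_\nu$. It involves only coordinates of level at least $k$. Unfolding the recursion gives, for each $k$,

$$\Phi=\sum_{j=0}^LW_jG_j=\sum_{j>k}W_jG_j+\sum_{\nu\text{ of level }k}\chi_\nu\Phi_\nu,\qquad \sum_{\nu\text{ of level }k}\chi_\nu\le1.\tag{3.1}$$

All these functions are multilinear. For $\nu$ of level $k$ we have

$$0\le\Phi_\nu\le2W_k.\tag{3.2}$$

This is clear for $k=0$, and inductively $\Phi_\nu\le(1+2\theta)W_k+2W_{k-1}=(2-\theta)W_k$. By multilinearity, the partial derivatives of $\Phi_\nu$ are also bounded in absolute value by $2W_k$.

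A literal is *on* at $y$ if its value is at least $1-2\delta$. A group *holds* a key if all the selected literals are on. We call $y\in[\delta,1-\delta]^m$ *stationary* if, for each $k$, every literal of level $k$ along which $\Phi$ has derivative at least $\delta W_k$ is on.

**Lemma 3.1.** *At a stationary point, $C_L$ holds $\gamma_\emptyset$.*

*Proof.* A monomial whose literals are on has value at least $1-2m\delta\ge1-\theta$. Call $\nu$ *active* if all literals of $\chi_\nu$ are on. If $\nu$ is active and has level $k$, then by (3.1) and (3.2) the derivatives of $\Phi$ and $\Phi_\nu$ along a literal of level $k$ differ by at most $8m\delta W_k$. Since $\theta/(8\ell)\ge9m\delta$, we obtain:

$(*)$ *A literal of level $k$ is on if the derivative of $\Phi_\nu$ along it is at least $\theta W_k/(8\ell)$.*

We show by induction on $k$ that $C_k$ holds $\gamma_\nu$ for every active $\nu$ of level $k$. This suffices, because the empty word is active. Observe that every summand of $\Phi_\nu$ is nondecreasing along the literals selected by $\beta_\nu$ in $B_k$ and by $\gamma_\nu$ in $C_k$.

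For $k=0$ the derivatives along the selected literals are at least $\theta/\ell$, and $(*)$ applies. Let $k\ge1$ and write $R=R(B_k,\beta_\nu)$. Then

$$\frac{\partial\Phi_\nu}{\partial z_k}=R\,(W_k+\Phi_{\nu1})-\theta W_k-\Phi_{\nu0},\qquad 0\le\Phi_{\nu0},\Phi_{\nu1}\le(1-3\theta)W_k.\tag{3.3}$$

Suppose that $R<\theta/4$. The derivative (3.3) is then at most $-\theta W_k/2$, so $1-z_k$ is on and $\nu0$ is active. By induction, $C_{k-1}$ holds $\gamma_{\nu0}$. The summand containing $A_{\nu0}$ therefore contributes at least

$$(1-z_k)\,R(C_{k-1},\gamma_{\nu0})\,\frac{\theta W_{k-1}}\ell\ \ge\ \frac{\theta W_k}{8\ell}$$

to the derivative along each literal selected by $\beta_\nu$. By $(*)$, $B_k$ holds $\beta_\nu$, which contradicts $R<\theta/4$.

Hence $R\ge\theta/4$. The summand $\theta W_kR$ now contributes at least $\theta^2W_k/4\ge\theta W_k/(8\ell)$ to each of these derivatives. So $B_k$ holds $\beta_\nu$, and $R\ge1-\theta$. The derivative (3.3) is then at least $\theta W_k$, so $z_k$ is on and $\nu1$ is active. By induction, $C_{k-1}$ holds $\gamma_{\nu1}$. The summand containing $A_{\nu1}$ contributes at least

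$$z_k\,R\,R(C_{k-1},\gamma_{\nu1})\,\frac{\theta W_{k-1}}\ell\ \ge\ \frac{\theta W_k}{8\ell}$$

to the derivative along each literal selected by $\gamma_\nu$. Thus $C_k$ holds $\gamma_\nu$. □

Next we describe how $\Phi$ depends on the keys. List the keys of the subtree at $\nu$ recursively: first those of the subtree $\nu0$, then $\beta_\nu$, then those of the subtree $\nu1$, then $\gamma_\nu$. At level $0$ the list is just $\gamma_\nu$. For the whole tree this gives a sequence $\pi_1,\dots,\pi_T$ with $\pi_T=\gamma_\emptyset$.

Expand the averages and the factor $\theta+z_k$ in $\chi_\nu f_\nu$. We get at most $2\ell+3$ *terms*, each a monomial times a coefficient in $(0,1]$. The *date* of a term is the largest $t$ such that the key in position $t$ enters it through a factor $R$. The date is $0$ if there is no such factor.

Let $\mathcal M_k$ be the set of monomials that occur in $G_k$ for at least one choice of the keys, and let $\mathcal M$ be the disjoint union of these sets. It does not depend on the keys, and $|\mathcal M|\le(L+1)3^m$. Collecting terms, we write

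$$G_k(y)=\sum_{v\in\mathcal M_k}\kappa_v\,v(y).$$

The vector $\kappa\in\mathbb R^{\mathcal M}$ does depend on the keys.

**Lemma 3.2.** *(a) On $[0,1]^m$ we have $\sum_{v\in\mathcal M_k}v(y)\le m$.*

*(b) No term has date $T$. For $t<T$ there are at most $m$ terms of date $t$, and they are determined by $\pi_1,\dots,\pi_{t+1}$.*

*(c) For fixed $t\ge1$, the monomial of a term of date $t$ determines $\pi_t$.*

*Proof.* (a) By multilinearity we may assume that $y$ is a vertex. Then $z_{k+1},\dots,z_L$ single out the only node $\nu$ whose monomials can be nonzero. The set of coordinates in each term of $\chi_\nu f_\nu$ does not depend on the keys, and exactly one monomial in a given set of coordinates is nonzero at $y$. So the sum is at most $2\ell+3\le m$.

(b) If position $t$ is that of $\gamma_\nu$, the terms of date $t$ are the $\ell$ terms of $\theta\chi_\nu R(C_k,\gamma_\nu)A_\nu$. The key in $A_\nu$ is $\pi_{t+1}$, and $A_\emptyset=0$.

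If position $t$ is that of $\beta_\nu$, two terms of date $t$ come from $f_\nu$. The others come from nodes $\nu10\cdots0$, through the summands $\theta(1-z_j)$ and, at level $0$, the summand $\theta A(C_0,\pi_{t+1})$. There are at most $2+L+\ell$ in all. Terms of date $0$ come in the same way from the nodes $0\cdots0$.

(c) The monomial contains the factor $R(B,\pi_t)$, where the group $B$ depends only on $t$. □

## 4 A conic representation

Number the coordinates of $y$ so that those of level at least $k$ are $y_1,\dots,y_{m_k}$. Put $E_0=\mathbb R$, $E_i=(\mathbb R^2)^{\otimes i}$, and

$$\varphi(\tau)=(\sqrt{1-\tau},\sqrt\tau),\qquad \Psi_i(y)=\varphi(y_1)\otimes\dots\otimes\varphi(y_i),\qquad\Psi_0=1.$$

These are unit vectors. On $[\delta,1-\delta]$ we have $|\varphi'|\le\delta^{-1}$ and $|\varphi''|\le\delta^{-2}$.

Let $\Xi=\{-1,1\}^{\mathcal M}$. For $\xi\in\Xi$ let $\Gamma_k(\xi)$ be the diagonal operator on $E_{m_k}$ whose entries are the values of

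$$\frac12-\frac1{2m}\sum_{v\in\mathcal M_k}\xi_v\,v(y)\tag{4.1}$$

at the vertices $y\in\{0,1\}^{m_k}$. Lemma 3.2(a) gives $0\preceq\Gamma_k(\xi)\preceq I$. By multilinearity, $\Psi_{m_k}(y)\cdot\Gamma_k(\xi)\Psi_{m_k}(y)$ equals (4.1) on the whole cube.

Take the grid $\tau_j=\delta+j(1-2\delta)m^{-14}$, $0\le j\le m^{14}$. For each level $k=0,\dots,L$ we introduce a separate set of blocks, suppressing the index $k$:

$$(1,u_0),\qquad (p_{ij},u_{ij})\quad(1\le i\le m_k,\ 0\le j\le m^{14}),\qquad (o,u_*),\qquad(2-o,0).$$

The scalar parts have the indicated form and satisfy

$$\sum_jp_{ij}=1,\qquad\sum_j\tau_jp_{ij}=y_i,\tag{4.2}$$

where $y_i$ must be the same at all levels with $m_k\ge i$. These conditions define an affine space of scalar parts. Let $X_0$ be its direction.

The vectors $u_0\in E_0$, $u_{ij}\in E_{i-1}$ and $u_*\in E_{m_k}$ satisfy

$$\sum_ju_{ij}=u_{i-1},\qquad u_*=\Gamma_k(\xi)^{1/2}u_{m_k},\qquad\text{where }\ u_i:=\sum_ju_{ij}\otimes\varphi(\tau_j)\quad(i\ge1).\tag{4.3}$$

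Write $E^b$ for the space containing the vector of block $b$; it is $\{0\}$ for the last block of each level. Equations (4.3), taken at all levels, define a linear subspace $\Lambda(\xi)\subset\bigoplus_bE^b$. Let $\mathcal L$ be the space of functions $u$ on $\Xi$ with $u(\xi)\in\Lambda(\xi)$ for all $\xi$.

Now let $V$ have one spin factor $\mathbb R\oplus H$ for each block, with $\dim H=8^m$. Then $r\le m^{16}=O(L^{32})$, and by (2.2) the rank and dimension are as stated in Theorem 2.1. Fix a unit vector $\bar e\in H$.

An *instance* $(w,U)$ consists of a probability measure $w$ on $\Xi$ and linear isometric embeddings $U_b:L^2(w;E^b)\to H$, such that $U_b1=\bar e$ for the first block of each level. Its affine subspace consists of the points $(x_b^0,U_bu_b)_b$ with scalar parts as above and $u\in\mathcal L$. The direction of this subspace is

$$X=\{(d_b^0,U_bu_b)_b:\ d^0\in X_0,\ u\in\mathcal L\}.$$

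The cone constraints read $\|u_b\|\le x_b^0$, where $\|\cdot\|$ is the norm of $L^2(w)$.

The objective is $q=\sum_kW_kq_k$, where

$$q_k=o^2+4m^7\sum_{i\le m_k}\mathrm{var}_i+\frac8\omega\,(1-\mathbb E_wu_0),\qquad \mathrm{var}_i=\sum_j\tau_j^2p_{ij}-\Big(\sum_j\tau_jp_{ij}\Big)^2.$$

Here $\mathbb E_wu_0$ is the scalar product of $\bar e$ with the vector part of the first block. So $q$ is one quadratic function on $V$ for all instances; its constant term is immaterial. The operator $Q$ vanishes on elements with zero scalar parts.

Every instance is a problem $(P)$. Its feasible set is bounded, and uniform $p_{ij}$ with $o=1$, $u=0$ give a point of $\Omega$. Changing $y_1$ while keeping every $o$ fixed gives a direction of negative curvature. Finally, negating all vector parts preserves feasibility and the determinant. The analytic center $a$ therefore has zero vector parts, and its scalar parts maximize $\sum_b\ln x_b^0$. In particular, $a$ is the same for all instances.

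Let $F_k(y)$ be the expectation of (4.1) under $w$.

**Lemma 4.1.** *(a) At every feasible point, $y\in[\delta,1-\delta]^m$ and $q_k\ge F_k(y)-\omega$.*

*(b) For every $y\in[\delta,1-\delta]^m$, the blocks of level $k$ can be chosen to satisfy their constraints with $q_k\le F_k(y)+\omega$.*

*Proof.* Suppose that the constraints of level $k$ hold. The range of $y$ is clear from (4.2). Put $e_i=\|u_i-\Psi_i(y)\|$, and write $u_{ij}=p_{ij}\hat u_{ij}$ with $\|\hat u_{ij}\|\le1$. The mean of the $\hat u_{ij}$ with weights $p_{ij}$ is $u_{i-1}$. Hence

$$\sum_jp_{ij}\|\hat u_{ij}-u_{i-1}\|^2\le1-\|u_{i-1}\|^2\le2e_{i-1}.$$

By (4.2) and the Cauchy–Schwarz inequality,

$$\Big\|\sum_j(\tau_j-y_i)u_{ij}\Big\|=\Big\|\sum_jp_{ij}(\tau_j-y_i)(\hat u_{ij}-u_{i-1})\Big\|\le\sqrt{2e_{i-1}\mathrm{var}_i}.$$

Expanding $\varphi(\tau_j)$ around $y_i$ in the definition of $u_i$, we get

$$e_i\le e_{i-1}+\frac{\sqrt{2e_{i-1}\mathrm{var}_i}}\delta+\frac{\mathrm{var}_i}{2\delta^2}\le\Big(\sqrt{e_{i-1}}+\frac{\sqrt{\mathrm{var}_i}}\delta\Big)^2 .$$

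Taking square roots and summing gives $e_{m_k}\le2e_0+2m\delta^{-2}\sum_i\mathrm{var}_i$. Both $u_{m_k}$ and $\Psi_{m_k}(y)$ have norm at most $1$, and $0\preceq\Gamma_k\preceq I$. Therefore

$$\big|\,\|u_*\|^2-F_k(y)\big|\le2e_{m_k}\le4e_0+4m^7\sum_i\mathrm{var}_i.\tag{4.4}$$

For (a), note that $o\ge\|u_*\|$, and that $\|u_0\|\le1$ implies $1-\mathbb E_wu_0\ge e_0^2/2$. Thus

$$q_k\ge F_k(y)-4e_0+4e_0^2/\omega\ge F_k(y)-\omega .$$

For (b), let $(p_{ij})_j$ have mean $y_i$ and be supported on two adjacent grid points. Put $u_0=1$, $u_{ij}=p_{ij}u_{i-1}$ and $o=\|u_*\|$. Inductively $\|u_i\|\le1$, so all constraints hold. Here $e_0=0$ and $\mathrm{var}_i\le m^{-28}$, and (4.4) gives $q_k\le F_k(y)+8m^{-20}\le F_k(y)+\omega$. □

**Lemma 4.2.** *Fix the keys, and suppose that an instance satisfies*

$$\Big\|\mathbb E_w\xi-\frac\kappa{4m}\Big\|_\infty\le\omega.\tag{4.5}$$

*Then for every $\epsilon$-solution $x$ the corresponding point $y$ is stationary. In particular, $C_L$ holds $\pi_T$.*

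*Proof.* By (4.5) and Lemma 3.2(a),

$$\Big|F_k-\frac12+\frac{G_k}{8m^2}\Big|\le\frac\omega2 .$$

On the feasible set $0\le q_k\le17/\omega$. Hence $\Delta\le68\cdot2^Lm^{19}$ and $\epsilon\Delta\le\omega$.

Suppose that a literal of level $j$ is not on, although $\Phi$ has derivative at least $\delta W_j$ along it. Increase the literal by $m^{-13}$, obtaining $y'\in[\delta,1-\delta]^m$. The blocks of levels $k>j$ do not involve this coordinate, and we keep them. Replace the blocks of levels $k\le j$ by those of Lemma 4.1(b) for $y'$. This gives a feasible point $x'$. By Lemma 4.1, (3.1) and multilinearity,

$$q(x')-q(x)\le-\frac{\Phi(y')-\Phi(y)}{8m^2}+3\omega\sum_{k\le j}W_k\le W_j\Big(-\frac{m^{-18}}8+6m^{-19}\Big).$$

The only negative quadratic terms of $q_k$ are the terms $-4m^7y_i^2$. So Lemma 2.1 gives

$$q(x')-q(x)\ge-\omega-2W_j\cdot4m^7\cdot m^{-26}\ge-9W_jm^{-19}.$$

These two inequalities are incompatible for $m>120$. The last assertion follows from Lemma 3.1. □

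## 5 The lower bound

Put $\eta=\omega/T$. Let $w$ be a probability measure on $\Xi$, and let $S$ be a linear space of real functions on $\Xi$. We call $v\in\mathcal M$ *free for $(w,S)$* if there is a function $h_v:\Xi\to[-1,1]$ such that

$$\mathbb E_w[h_v\psi]=0\quad\text{for all }\psi\in S,\qquad \big\|\mathbb E_w[h_v\xi]-\mathbf 1_v\big\|_\infty\le\eta.\tag{5.1}$$

Here $\mathbf 1_v$ is the coordinate vector. Adding a multiple of $h_vw$ to a measure preserves the expectations of all functions in $S$ exactly. It moves the mean of $\xi_v$ and barely moves the other means.

**Lemma 5.1.** *If $w(\xi)\le e^T/|\Xi|$ for all $\xi$ and $\dim S\le D$, then at most $130(T+D)^2\eta^{-5}$ elements of $\mathcal M$ are not free for $(w,S)$.*

*Proof.* The vectors $\mathbb E_w[h\xi]$, with $|h|\le1$ and $h$ orthogonal to $S$, form a compact convex set. By linear programming duality, its support function at $\lambda\in\mathbb R^{\mathcal M}$ is $\min_{\psi\in S}\mathbb E_w|\lambda\cdot\xi-\psi|$. If $v$ is not free, separation therefore gives $\lambda^v$ with $\|\lambda^v\|_1=1$ and $\psi^v\in S$ such that

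$$\mathbb E_w|\lambda^v\cdot\xi-\psi^v|<\alpha_v-\eta,\qquad \alpha_v:=\lambda_v^v\in(0,1].$$

Let $N$ be the number of such $v$, and put $n=\lfloor\eta N/2\rfloor$. We may assume $n\ge1$. For a random set $I$ of $n$ of these elements, the expectation of $\sum_{v\in I}\sum_{v'\in I\setminus\{v\}}|\lambda^v_{v'}|$ is at most $n(n-1)/(N-1)\le n\eta/2$. Fix a set $I$ for which the sum is at most $n\eta/2$, and put

$$\zeta_v=\sum_{v'\notin I}\lambda^v_{v'}\xi_{v'}-\psi^v .$$

Then

$$\sum_{v\in I}\mathbb E_w|\alpha_v\xi_v+\zeta_v|<\sum_{v\in I}\alpha_v-\frac{n\eta}2.\tag{5.2}$$

Let $\zeta_v'$ be the point of $[-\alpha_v,\alpha_v]$ nearest to $\zeta_v$. Checking the two signs of $\xi_v$ shows that $|\alpha_v\xi_v+\zeta_v|\ge\alpha_v+\xi_v\zeta'_v$. Also, $\zeta_v'$ is the average of $\alpha_v\,\mathrm{sgn}(\zeta_v-\alpha_v\vartheta)$ over $\vartheta\in[-1,1]$, where $\mathrm{sgn}\,0=1$. By (5.2) there is thus a number $\vartheta$ for which the signs $s_v(\xi)=-\mathrm{sgn}(\zeta_v(\xi)-\alpha_v\vartheta)$ satisfy

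$$\mathbb E_w\Sigma>\frac{n\eta}2,\qquad\text{where }\ \Sigma=\sum_{v\in I}\alpha_v\xi_vs_v(\xi).$$

Fix the coordinates of $\xi$ outside $I$. Each $\zeta_v-\alpha_v\vartheta$ is then an affine function of the values at $\xi$ of a basis of $S$. The usual count for $n$ halfspaces in $\mathbb R^D$ shows that $(s_v)_{v\in I}$ takes at most $(n+1)^D$ values. For each fixed sign vector $s$, the average of $\exp(\frac\eta2\sum_{v\in I}\alpha_v\xi_vs_v)$ over uniform $(\xi_v)_{v\in I}$ is at most $\exp(n\eta^2/8)$. Summing over the sign vectors, and using Jensen's inequality and the bound on $w$, we find

$$\exp(n\eta^2/4)<\mathbb E_w\exp(\eta\Sigma/2)\le e^T(n+1)^D\exp(n\eta^2/8).$$

Hence $n\eta^2/8<T+D\ln(n+1)\le(T+D)\sqrt n$, that is, $n<64(T+D)^2\eta^{-4}$. It remains to use $N<2(n+1)/\eta$. □

We now describe what the replies have fixed after $t\le T-1$ rounds. A *record of age $t$* consists of:

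* a strictly positive probability measure $w$ on $\Xi$;
* for each block $b$, subspaces $Z_b\subset L^2(w;E^b)$ and $K_b\subset H$, and a linear isometric embedding $J_b:Z_b\to K_b$;
* a space $S$ of real functions on $\Xi$ containing the constants and all pointwise products $u\cdot u'$ with $u,u'\in Z_b$, for each $b$.

For the first block of each level we require $1\in Z_b$ and $J_b1=\bar e$. We also require

$$\dim Z_b\le\frac{t+1}\epsilon,\qquad\dim K_b\le\frac{3(t+1)}\epsilon,\qquad\dim S\le(t+1)\frac{r^3T^2}{\epsilon^4}.\tag{5.3}$$

By (2.2), always $\dim S\le2^{7L}L^{O(1)}$.

An instance $(w',U)$ *fits* the record if

1. $\mathbb E_{w'}=\mathbb E_w$ on $S$;
2. $U_b=J_b$ on $Z_b$;
3. $U_bu\perp K_b$ whenever $u\perp Z_b$ in $L^2(w';E^b)$.

These conditions imply, for every function $u:\Xi\to E^b$,

$$\bar g\cdot U_bu=\mathbb E_{w'}[(J_b^*\bar g)\cdot u]\qquad(\bar g\in K_b).\tag{5.4}$$

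**Lemma 5.2.** *Given a record, let $\tilde w$ be a probability measure with $\mathbb E_{\tilde w}=\mathbb E_w$ on $S$. Then some instance $(w',U)$ fits the record and satisfies $\mathbb E_{w'}\xi=\mathbb E_{\tilde w}\xi$.*

*Proof.* By Carathéodory's theorem there is a probability measure $w'$, supported on at most $\dim S+|\mathcal M|+1$ points, that gives $\xi$ and the functions in $S$ the same expectations as $\tilde w$. Since $\dim E^b\le2^m$, we have

$$\dim L^2(w';E^b)+\dim K_b\le8^m=\dim H.$$

The map $J_b$ is still isometric for $w'$. Extend it by mapping the orthogonal complement of $Z_b$ isometrically into $K_b^\perp$. □

**Lemma 5.3.** *Given a record of age $t\le T-2$ and one round of queries, there is a space $S^+\supset S$ with the following property. For every strictly positive probability measure $w^+$ with $\mathbb E_{w^+}=\mathbb E_w$ on $S$, there are replies to the queries and a record of age $t+1$, with measure $w^+$ and space $S^+$, such that every instance fitting the new record fits the old one and makes the replies correct.*

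The order of choices matters here: $S^+$ is known before $w^+$ has to be chosen.

*Proof.* Let $K_b'$ be spanned by $K_b$ and the vector parts $\bar x_b,\bar g_b$ of all queries in the round. For a query with base point $x$, let $\Pi_x(\xi)$ be the orthogonal projection onto $\Lambda(\xi)$ for the scalar product

$$[u,u']_x=\sum_b\frac{u_b\cdot u'_b}{\det x_b}\qquad\text{on }\bigoplus_bE^b.$$

Let $Y\subset\mathcal L$ be spanned by the functions $\xi\mapsto\Pi_x(\xi)u(\xi)$, where $x$ ranges over the queries and $u$ over $\bigoplus_bZ_b$. Let $Y_b$ be the space of $b$-components of $Y$. Define $S^+$ by adding to $S$, for each $b$, all pointwise products of two elements of $Z_b+Y_b$. No measure enters this definition. There are $r/2$ blocks and $\dim(Z_b+Y_b)\le rT\epsilon^{-2}$, so $S^+$ satisfies (5.3) for age $t+1$.

Given $w^+$, consider the intermediate record $(w^+,S^+,Z_b,K'_b,J_b)$. An instance $(w',U)$ fitting it exists by Lemma 5.2, and any such instance fits the old record. Put

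$$X'=\{(d_b^0,U_bu_b)_b:\ d^0\in X_0,\ u\in Y\}.$$

We claim that each query can be solved within $X'$.

Fix a query. Let $X''$ consist of the elements $d''=(0,U_bu''_b)_b$, where $u''\in\mathcal L$ is orthogonal to $Y$ for the form $\mathbb E_{w'}[\cdot,\cdot]_x$. Then $X=X'+X''$. For such $u''$ and every $u\in\bigoplus_bZ_b$,

$$\mathbb E_{w'}[u,u'']_x=\mathbb E_{w'}[\Pi_xu,u'']_x=0 .$$

Thus $u''_b\perp Z_b$ for each $b$, and so $U_bu''_b$ is orthogonal to $\bar x_b$ and $\bar g_b$. Using the polarized form of (2.1), we get

$$\langle g,d''\rangle=0,\qquad Qd''=0,\qquad\langle d',P(x)^{-1}d''\rangle=0\qquad(d'\in X',\ d''\in X'').$$

In (O1), discarding $d''$ therefore increases neither the norm nor the objective. A minimizer over $X'$ is consequently a minimizer over $X$. In (O2), consider the restricted system

$$d\in X',\qquad g+\sigma Qd+P(x)^{-1}d\perp X'.$$

Each of its solutions solves the full system. Conversely, if $d'+d''$ solves the full system, then $d'$ solves the restricted one. This proves the claim.

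Now write the restricted problems in the coordinates $(d^0,u)\in X_0\times Y$. By (2.1) and (5.4), their coefficients depend on the instance only through expectations of functions in $S^+$. They are thus the same for all instances fitting the intermediate record. Choose a solution $(d^0,u)$ of each solvable problem, and report that the others have none.

Let $Z_b^+$ be spanned by $Z_b$ and the components $u_b$ of the chosen solutions. Extend $J_b$ to $J_b^+$ by mapping the $L^2(w^+)$-orthogonal complement of $Z_b$ in $Z_b^+$ isometrically into $(K'_b)^\perp$. Put $K_b^+=K'_b+J_b^+Z_b^+$, and give the replies $(d_b^0,J_b^+u_b)_b$.

Since $Z_b^+\subset Z_b+Y_b$, the data $(w^+,S^+,Z_b^+,K_b^+,J_b^+)$ form a record of age $t+1$. By the choice of $J_b^+$, an instance fitting it also fits the intermediate record. For that instance $U_bu_b=J_b^+u_b$, so the replies are correct. □

*Proof of Theorem 2.1.* Take $V,Q,c,a$ from Section 4. By (2.2), the method uses at most $T-1$ rounds. Adding empty rounds, we may assume that it uses exactly $T-1$.

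Let $w_{-1}=w_0$ be the uniform measure and let $S_0$ consist of the constants. The initial record has $Z_b$ equal to the constants and $K_b=\mathbb R\bar e$ for the first block of each level, and zero spaces for the other blocks.

Once $\pi_1,\dots,\pi_t$ are fixed, call $v\in\mathcal M$ a *candidate of date $t$* if it is the monomial of a term of date $t$ for some choice of $\pi_{t+1}$. In round $t$ we shall choose $\pi_t$ and a record with measure $w_t$ and space $S_t$, so that

$$\text{all candidates of date }t\text{ are free for }(w_{t-1},S_t),\qquad \tfrac12w_{t-1}\le w_t\le\tfrac32w_{t-1}.\tag{5.5}$$

For $t=0$ this holds with $h_v=\xi_v$.

Let $1\le t\le T-1$. The queries of round $t$ determine the space $S_t=S^+$ of Lemma 5.3. By (5.5), $w_{t-1}\le e^T/|\Xi|$. Lemma 5.1 shows that the number of elements not free for $(w_{t-1},S_t)$ is at most

$$130\,(T+\dim S_t)^2(T/\omega)^5\le2^{19L}L^{O(1)}<2^\ell .$$

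By Lemma 3.2(c), the $2^\ell$ possible values of $\pi_t$ have pairwise disjoint sets of candidates. We can therefore choose $\pi_t$ so that all its candidates are free.

This choice determines the terms of date $t-1$. Write them as $c_iv_i$ with $0<c_i\le1$; there are at most $m$ of them. Each $v_i$ is free for $(w_{t-2},S_{t-1})$. With the corresponding functions from (5.1), put

$$w_t=w_{t-1}+\frac1{4m}\Big(\sum_ic_ih_{v_i}\Big)w_{t-2}.\tag{5.6}$$

Then $|w_t-w_{t-1}|\le w_{t-2}/4\le w_{t-1}/2$, which completes (5.5). Moreover, $w_t$ and $w_{t-1}$ give the same expectation to every function in $S_{t-1}$, including the constants. So $w_t$ is a strictly positive probability measure, and Lemma 5.3 with $w^+=w_t$ supplies the replies and the next record.

After round $T-1$ the method outputs $x\in V$. Compute $y$ from the scalar parts of level $0$ by (4.2). Choose $\pi_T$ so that the first literal it selects in $C_L$ has value at most $1/2$ at $y$. All keys are now fixed, and we define $w_T$ by (5.6). As before, it is a probability measure that agrees with $w_{T-1}$ on $S_{T-1}$.

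Every term has been used in (5.6) exactly once, and $\mathbb E_{w_0}\xi=0$. Hence (5.1) gives

$$\Big\|\mathbb E_{w_T}\xi-\frac\kappa{4m}\Big\|_\infty\le\frac{T\eta}4\le\omega .$$

By Lemma 5.2, some instance fits the last record and satisfies (4.5). By Lemma 5.3 it fits all earlier records, and all replies were correct for it. But $C_L$ does not hold $\pi_T$ at $y$. By Lemma 4.2, the output is not an $\epsilon$-solution. □

## 6 Concluding remarks

Among deterministic methods that access the constraints through (O1) and (O2), and whose iteration bounds are polynomial in the rank, potential reduction has the best possible exponent of $1/\epsilon$. The theorem does not determine the best power of $r$ or of $\ln\frac1\epsilon$, and we have not tried to optimize the exponents $40$ and $80$. It counts rounds of subproblems and says nothing about the running time of algorithms that read the constraint matrix. Our argument does not cover randomized methods or algebras of fixed rank.
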